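\documentclass[onecolumn]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\tS}{\tilde S}
\newcommand{\ind}{\mathbf 1}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\stmt}[1]{\medskip\noindent{\it #1}}
\newcommand{\pf}{\smallskip\noindent{\it Proof. }}
\newcommand{\epf}{\hfill$\square$}

\begin{document}
\title{Exact Asymptotic Classification Error for\\
Heavy-Tailed Renewal Processes in Clutter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recorded event streams usually contain spurious events, yet error analysis for
renewal process classification has concentrated on bounds for clean records.
Here we classify heavy-tailed renewal processes hidden in Poisson clutter, and
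find the misclassification probability itself to within a factor $1+o(1)$.
Each class has a critical clutter rate. The decay exponent of the error is the
largest tail index among the classes whose critical rate exceeds the actual one.
For tail indices above $1/2$, no amount of clutter changes it. We also find the
exact asymptotics of the Bhattacharyya bound, whose exponent is in general different.
\end{abstract}

\section{Introduction}
Point process data are seldom clean. A spike train includes spikes from
neighbouring cells, a sensor reports false alarms, and a stream of posts includes
unrelated ones. The usual model for such events is Poisson clutter.

Error analysis for point process classification was begun by Rong and Solo
\cite{RS21} and continued by Pawlak et al.\ \cite{PPR}. For renewal processes
with light-tailed inter-event times (IETs), the Bhattacharyya bound (BB) decays
exponentially in the observation time $T$ \cite{RS24a}. For IET densities
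$p_1,p_2$ with regularly varying survivor functions $S_1,S_2$, Rong and Solo
\cite{RS24} showed that the Bhattacharyya coefficient satisfies
\begin{equation}\label{clean}
B(T)\sim\frac{\sqrt{S_1(T)S_2(T)}}{1-\int_0^\infty\sqrt{p_1p_2}\,dx}.
\end{equation}
These renewal results concern a bound rather than the error, and they rest on
the product form of the likelihood. Clutter destroys that form, since the
likelihood becomes a sum over all subsets of the record. It also matters most
for heavy tails: if the mean IET is infinite, the fraction of recorded events
that belong to the signal tends to zero.

In this paper, we find the exact asymptotics of both the error probability and
the BB at every positive clutter rate, apart from at most two critical values.
The result also covers missed events and detection against clutter alone.

The closest work on hidden renewal processes is in discrete time. Harris and
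Keane \cite{HK} and Levin, Pemantle and Peres \cite{LPP} asked when an infinite
sequence of coin tosses, biased at hidden renewal times, is singular with respect
to fair tossing. They found a square-summability criterion and a phase
transition. The likelihood ratio in such problems is the partition function of a
disordered pinning model \cite{Lac10}. For that model, fractional moment bounds
\cite{DGLT,BL} and the behavior of the delocalized phase \cite{Mou,AZ} are known.
These works treat one renewal law and do not give the asymptotic error of a
classifier. One of our tools, the sharpness of the transition, is adapted from
the work of Junk and Lacoin on directed polymers \cite{JL1,JL2}.

Section \ref{pre} sets up the model. Section \ref{inf} introduces the information
per signal event and the critical clutter rates. Section \ref{main} has the main
theorem. Section \ref{ex} treats Pareto IETs and two extensions, and Section
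\ref{con} concludes. All proofs are in the Appendix.

\section{Classification of Renewal Processes in Clutter}\label{pre}
\subsection{Renewal Processes in Clutter}
In class $k\in\{1,2\}$, the signal is a renewal process with event times
$\tau_n=X_1+\dots+X_n$ and $\tau_0=0$. The IETs $X_i$ are independent and
identically distributed (iid), with density $p_k$, survivor function $S_k$ and
hazard $h_k=p_k/S_k$. Let $N_T$ count the signal events in $(0,T]$. Its mean is
$U_k(T)=\int_0^Tu_k$, where $u_k=\sum_{n\ge1}p_k^{*n}$ is the renewal density.

The clutter is an independent Poisson process of known rate $\nu>0$. We observe
the union $Y$ of signal and clutter, without labels. Let $\cF_t$ be generated by
$Y\cap(0,t]$. We write $\PP_k,\EE_k$ for class $k$, and let class $0$ stand for
clutter alone.

For $s<t$ introduce
\[
G_k(s,t)=\sum_{n\ge0}\ \sum_{\substack{y_1<\dots<y_n\\ y_i\in Y\cap(s,t)}}\
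\prod_{i=1}^{n+1}\frac{p_k(y_i-y_{i-1})}{\nu},\qquad
Z_k(s,t)=\sum_{y\in\{s\}\cup(Y\cap(s,t])}G_k(s,y)S_k(t-y),
\]
where $y_0=s$, $y_{n+1}=t$ and $G_k(s,s)=Z_k(s,s)=1$. Put $G_k(t)=G_k(0,t)$ and
$Z_k(t)=Z_k(0,t)$. Unless otherwise indicated, sums over $y$ run through
$\{0\}\cup Y$. Then
\begin{equation}\label{rec}
G_k(t)=\frac1\nu\sum_{y<t}G_k(y)p_k(t-y),\qquad
Z_k(t)=\sum_{y\le t}G_k(y)S_k(t-y).
\end{equation}
By the multivariate Mecke formula \cite[Chapter 4]{LP}, the terms of $Z_k(T)$
that use $n$ points of $Y$ add up to the $\PP_0$-density on $\cF_T$ of
$\PP_k(\,\cdot\cap\{N_T=n\})$. So $Z_k(T)$ is the likelihood ratio of class $k$
against class $0$. We set $Z_0=1$.

\subsection{Likelihood Classification and Its Error}
With priors $\pi_1,\pi_2>0$, the optimal classifier picks the larger of
$\pi_1Z_1(T)$ and $\pi_2Z_2(T)$. Its error probability and the Bhattacharyya
coefficient are
\[
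P_e(T)=\EE_0\min\{\pi_1Z_1(T),\pi_2Z_2(T)\},\qquad
B(T)=\EE_0\sqrt{Z_1(T)Z_2(T)}.
\]
The BB is the inequality $P_e(T)\le\sqrt{\pi_1\pi_2}\,B(T)$.

\section{The Information per Signal Event}\label{inf}
We write $f\sim g$ if $f/g\to1$, and make one assumption throughout.

\head{Assumption A1.} {\it Regularly varying densities.}
The two IET laws are different, each $p_k$ is bounded, and
$xh_k(x)\to\rho_k\in(0,\infty)$ as $x\to\infty$.

\medskip
Under A1, $S_k$ is regularly varying with index $-\rho_k$, as in \cite{RS24}.
Conversely, the limit in A1 holds for any such survivor function with an
eventually monotone density \cite[Theorem 1.7.2]{BGT}.

Let $K_{kj}(T)=\EE_k\ln[Z_k(T)/Z_j(T)]$ be the Kullback--Leibler (KL) divergence.
It may grow sublinearly in $T$, so we measure it per signal event.

\begin{theorem}\label{T1}
Assume A1. Let $k\in\{1,2\}$ and $j\in\{0,1,2\}$ with $j\ne k$. The limits
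\[
D_{kj}=\lim_{T\to\infty}\frac{K_{kj}(T)}{U_k(T)}
=\lim_{T\to\infty}\frac1{N_T}\ln\frac{Z_k(T)}{Z_j(T)}\qquad(\PP_k\text{-a.s.})
\]
exist, agree, and are nonincreasing in $\nu$. We have $D_{kj}\le D_{k0}$ and
\begin{equation}\label{Db}
\int_0^\infty p_k\ln(p_k/\nu)\,dx\le D_{k0}\le\ln\bigl(1+\nu^{-1}\sup h_k\bigr).
\end{equation}
There is a critical rate $\nu_k\in(0,\infty]$, depending only on $p_k$, such that:
\begin{enumerate}
\item[(a)] If $\nu<\nu_k$, then $D_{kj}>0$.
\item[(b)] If $\nu>\nu_k$, then $Z_k(T)$ converges $\PP_0$-a.s.\ and in
$L^1(\PP_0)$ to a limit $Z_k(\infty)>0$.
\item[(c)] $\exp\int p_k\ln p_k\le\nu_k\le\int u_k^2$. Moreover $\nu_k=\infty$ if
and only if $\int_1^\infty(xS_k(x))^{-2}dx=\infty$.
\end{enumerate}
\end{theorem}

So $\nu_k$ is infinite for $\rho_k>1/2$ and finite for $\rho_k<1/2$. This is the
counterpart of the criterion in \cite{HK}. The constant $D_{kj}$ can be estimated
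by running (\ref{rec}) on one long simulated record.

\section{Asymptotic Error Probability}\label{main}
\head{Definition 1.} {\it Visible and invisible classes.}
Class $k$ is visible if $\nu<\nu_k$ and invisible if $\nu>\nu_k$. Class $0$
counts as invisible. The effective survivor function, effective index and weight
of a class are
\[
(\tS_k(T),\ r_k,\ W_k)=
\begin{cases}
\bigl(S_k(T),\ \rho_k,\ \sum_{y}G_k(y)\bigr),&\text{if it is visible},\\[2pt]
\bigl(1,\ 0,\ Z_k(\infty)\bigr),&\text{if it is invisible}.
\end{cases}
\]
We can now state the main theorem.

\begin{theorem}\label{T2}
Assume A1 and $\nu\notin\{\nu_1,\nu_2\}$. Then $0<W_k<\infty$ $\PP_0$-a.s., and
the following hold along any sequence $T\to\infty$.
\begin{enumerate}
\item[(a)] If $\tS_2(T)/\tS_1(T)\to\infty$, then class $1$ is visible and
\[
P_e(T)\sim\frac{\pi_1}{D_{12}}\,S_1(T)\ln\frac{\tS_2(T)}{S_1(T)}.
\]
\item[(b)] If $\tS_2(T)/\tS_1(T)\to\gamma\in(0,\infty)$, then
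\[
P_e(T)\sim\tS_1(T)\,\EE_0\min\{\pi_1W_1,\gamma\pi_2W_2\}.
\]
\item[(c)] In all cases,
\[
B(T)\sim\sqrt{\tS_1(T)\tS_2(T)}\ \EE_0\sqrt{W_1W_2}.
\]
\end{enumerate}
All the constants are positive and finite. The statements remain true with class
$0$ in place of class $2$.
\end{theorem}

Up to exchanging the classes, every sequence has a subsequence of type (a) or
(b). Since $\ln\tS_k(T)/\ln T\to-r_k$, we get the following.

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{T2},
\[
P_e(T)=T^{-\max(r_1,r_2)+o(1)},\qquad B(T)=T^{-(r_1+r_2)/2+o(1)}.
\]
If $r_1=r_2=0$, then $P_e(T)$ has a positive limit. If $r_1>r_2$, then
\begin{equation}\label{Pe}
P_e(T)\sim\frac{\pi_1(r_1-r_2)}{D_{12}}\,S_1(T)\ln T.
\end{equation}
\end{corollary}

Without clutter, the error is at least $\min_k\pi_kS_k(T)$, which is the
contribution of the empty record. It is also at most the error at any small
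$\nu>0$. So its exponent is $\max(\rho_1,\rho_2)$, and {\it clutter below both
critical rates costs nothing in the exponent}. For example, if
$\rho_k\in(1/2,1)$, about $T^{\rho_k}$ signal events are mixed with about $\nu T$
spurious ones, and the exponent is that of a clean record however large $\nu$ is.

Part (c) is the version of (\ref{clean}) for clutter. Comparing it with (a) and
(b), the BB has the right order exactly when $\tS_1/\tS_2$ stays away from $0$
and $\infty$.

The idea behind (a) is as follows. Errors arise when the class $1$ signal falls
silent after $n$ events, and each small $n$ has probability about $S_1(T)$. Those
events give a log-likelihood ratio of about $nD_{12}$ in favor of class $1$. The
silence gives $\ln(\tS_2/S_1)$ in favor of class $2$. The formula counts the
values of $n$ for which the silence wins. The difficulty is that neither the $n$
events nor the silence can be picked out of the record.

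\section{Analytical Studies}\label{ex}
\subsection{Pareto Example}
Let $S_k(x)=(\alpha_k/x)^{\beta_k}$ for $x\ge\alpha_k$, so $\rho_k=\beta_k$.
Rescaling time gives $\nu_k=\nu^*(\beta_k)/\alpha_k$ for some function $\nu^*$.
By Theorem \ref{T1}(c), $\nu^*(\beta)\ge\beta e^{-1-1/\beta}$, and
$\nu^*(\beta)=\infty$ exactly when $\beta\ge1/2$. For $\beta_1>\beta_2$, Theorem
\ref{T2} gives four regimes.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|l|l}
\text{clutter rate}&\text{asymptotic }P_e(T)&\text{order of }B(T)\\\hline
\nu<\min(\nu_1,\nu_2)&\pi_1(\beta_1-\beta_2)D_{12}^{-1}(\alpha_1/T)^{\beta_1}\ln T
 &T^{-(\beta_1+\beta_2)/2}\\
\nu_2<\nu<\nu_1&\pi_1\beta_1D_{12}^{-1}(\alpha_1/T)^{\beta_1}\ln T&T^{-\beta_1/2}\\
\nu_1<\nu<\nu_2&\pi_2\beta_2D_{21}^{-1}(\alpha_2/T)^{\beta_2}\ln T&T^{-\beta_2/2}\\
\nu>\max(\nu_1,\nu_2)&\text{a positive constant}&1
\end{array}
\]
We make three observations.
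(a) The laws simulated in \cite{RS24} have $\beta_k\ge1/2$, so they are visible
at every clutter rate.
(b) If $\beta_1<1/2$, either ordering of $\nu_1,\nu_2$ is obtained by varying
$\alpha_1/\alpha_2$. When $\nu_1<\nu_2$, the exponent falls in two jumps, from
$\beta_1$ to $\beta_2$ to $0$.
(c) In the first two regimes, the observation time needed for error
$\varepsilon\to0$ is
\[
T_\varepsilon\sim\alpha_1\left(\frac{\pi_1(\beta_1-r_2)}{\beta_1D_{12}}\,
\frac{\ln(1/\varepsilon)}{\varepsilon}\right)^{1/\beta_1},
\qquad\text{where }D_{12}\le\ln\Bigl(1+\frac{\beta_1}{\alpha_1\nu}\Bigr).
\]

\subsection{Missed Events and Several Classes}
Suppose each signal event is recorded independently with probability $d>0$. The
recorded signal is a renewal process with density
$\sum_{n\ge1}d(1-d)^{n-1}p_k^{*n}$. This density is bounded and determines $p_k$.
It is asymptotic to $p_k/d$, because $p_k^{*n}\sim np_k$ \cite[Chapter 4]{FKZ} and
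(\ref{conv}) below allows dominated convergence. So A1 holds with the same
$\rho_k$, and both theorems apply to the thinned laws.

With finitely many distinct classes, the error is
$\EE_0[\sum_k\pi_kZ_k-\max_k\pi_kZ_k]$. It lies between the maximum and the sum
of the pairwise terms $\EE_0\min\{\pi_jZ_j,\pi_kZ_k\}$. Away from the critical
rates, its exponent is therefore the second smallest $r_k$. If $r_2<r_1<r_k$ for
all $k\ge3$, then (\ref{Pe}) holds unchanged.

\section{Conclusions}\label{con}
We found the exact asymptotic error probability, and the exact asymptotic BB, for
heavy-tailed renewal processes in Poisson clutter. The error exponent is a step
function of the clutter rate, and it is constant when both tail indices exceed
$1/2$. The BB has the wrong exponent whenever the effective indices differ.

Theorem \ref{T2} does not cover the rates $\nu=\nu_k$, which can be finite only
if $\rho_k\le1/2$. The constants are characterized as limits and expectations,
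and we do not have closed forms for them.

\section*{Appendix. Proofs of the Theorems}
\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}
Steps 1--3 prove Theorem \ref{T1}, and Steps 4--5 prove Theorem \ref{T2}. Positive
constants $c,C$ may change from line to line and never depend on $n$ or $T$. We
drop the class index when only one class is involved. We write $\#(s,t]$ for the
number of points of $Y$ in $(s,t]$, $\|\cdot\|_L$ for the norm of $L^2(0,L)$, and
$\|\cdot\|$ for that of $L^2(0,\infty)$.

By A1 and Potter's bounds \cite[Theorem 1.5.6]{BGT}, there are $\bar h,b,x_0\ge1$
and $\kappa\in(0,1)$ such that, for both classes, $x\ge0$ and $n\ge1$,
\begin{equation}\label{reg}
\begin{gathered}
h(x)\le\bar h,\qquad c(1+x)^{-b}\le S(x)\le C(1+x)^{-\kappa},\qquad
S(x/n)\le Cn^bS(x),\\
p(x)\le C\frac{S(x)}{1+x},\qquad
p(x)\ge\max\Bigl\{c\frac{S(x)}{1+x},\,x^{-b}\Bigr\}\ \text{ if }x\ge x_0.
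\end{gathered}
\end{equation}
Hence $u=p+u*p\le\bar h(S+u*S)=\bar h$. Wald's identity for the variables
$\min(X_i,T)$ gives
\begin{equation}\label{wald}
1+U(T)\ge T\Big/\int_0^TS\ \ge cT^\kappa.
\end{equation}

\head{Step 1: Growth of the likelihood along the signal}

Keeping only the terms that use a given point $y\in Y\cap(s,t]$ gives
\begin{equation}\label{super}
G(s,t)\ge G(s,y)G(y,t),\qquad Z(s,t)\ge G(s,y)Z(y,t).
\end{equation}
For upper bounds, let $a=\max(1,\bar h/\nu)$ and
\[
V_j(s,t)=1+a\sum_{\substack{y\le y'\\ y,y'\in Y\cap(s,t]}}G_j(y,y'),\qquad
M_j(t)=\sum_{y\le t}G_j(y),
\]
with $V_0=1$. So $V_j(s,t)$ is a sum, over all subsets of $Y\cap(s,t]$, of a
product with one factor per point. The factor is $a$ for the first point and
$p_j(\text{gap})/\nu\le a$ for each later one. It follows that $V$ increases with
the interval, that $G(s,y)\le V(s,y)$ for $y\in Y$, and that
\begin{equation}\label{sub}
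V(s,t)\le V(s,r)V(r,t),\qquad Z(s,t)\le V(s,t)\le(1+a)^{\#(s,t]},\qquad
M(t)\le V(0,t)
\end{equation}
for $s\le r\le t$. Bounding the first and last factors of each term from below by
(\ref{reg}), we get for $t\ge2x_0$
\begin{equation}\label{low}
G(t)\ge ct^{-2b}V(x_0,t-x_0),\qquad Z(t)\ge ct^{-2b}V(x_0,t).
\end{equation}

\stmt{Lemma A:} Under $\PP_k$, $n^{-1}\ln V_j(0,\tau_n)$ converges a.s.\ and in
mean to a constant $F_{kj}\in[0,\infty)$, with $F_{k0}=0$. Further:
\begin{enumerate}
\item[(a)] $F_{kk}\ge\int p_k\ln(p_k/\nu)$, and
$\EE_k\ln V_k(0,\tau_n)\le nF_{kk}+C\ln n$ for $n\ge2$.
\item[(b)] For each $\epsilon>0$ there are $c,C$ with
\[
\PP_k\bigl(V_j(0,\tau_n)>e^{n(F_{kj}+\epsilon)}\bigr)
+\PP_k\bigl(G_k(\tau_n)<e^{n(F_{kk}-\epsilon)}\bigr)\le Ce^{-cn}.
\]
\item[(c)] $N_T^{-1}\ln Z_j(T)\to F_{kj}$ a.s., and
$\EE_k\ln Z_j(T)/U_k(T)\to F_{kj}$.
\end{enumerate}

\pf Call $X_i$, together with the clutter in $(\tau_{i-1},\tau_i)$ seen from
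$\tau_{i-1}$, the $i$-th cycle. The cycles are iid. For $j\ne0$, the Mecke formula gives
\[
\EE_0V_j(0,t)=1+a\nu\int_0^t(1+U_j(s))\,ds\le C(1+t)^2 .
\]
Adding a point at $t$ multiplies $V_j$ by at most $1+a$. So for small $\theta>0$,
Jensen's inequality gives
$\EE_kV_j(0,\tau_1)^\theta\le C\EE_k(1+X_1)^{2\theta}<\infty$. Also
$\EE_kp_k(X_1)^{-\theta}=\int p_k^{1-\theta}<\infty$. We have
\[
\prod_{i\le n}\frac{p_k(X_i)}\nu\le G_k(\tau_n)\le V_k(0,\tau_n),\qquad
1\le V_j(0,\tau_n)\le\prod_{i\le n}V_j(\tau_{i-1},\tau_i).
\]
Thus $\ln G_k(\tau_n)$ and $\ln V_j(0,\tau_n)$ have moment generating functions
that are finite near $0$, and have $L^2$ norms $O(n)$. Kingman's subadditive
ergodic theorem gives the limit $F_{kj}$.

(a) Put $v_j(n)=\EE_k\ln V_j(0,\tau_n)$ and $g(n)=\EE_k\ln G_k(\tau_n)$. On
$\{\tau_n\ge2x_0\}$, (\ref{sub}) and (\ref{low}) give
\[
\ln V_k(0,\tau_n)-\ln G_k(\tau_n)
\le C\bigl(1+\ln\tau_n+\#(0,x_0]+\#(\tau_n-x_0,\tau_n]\bigr).
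\]
Both counts have bounded means; for the second, reverse the order of
$X_1,\dots,X_n$. Also
\begin{equation}\label{logtau}
\EE_k\ln(1+\tau_n)\le\theta^{-1}\ln(1+n\EE_kX_1^\theta)\le C\ln n .
\end{equation}
The event $\{\tau_n<2x_0\}$ has probability at most $(1-S_k(2x_0))^n$, so by
Cauchy--Schwarz it contributes $O(1)$. Hence $0\le v_k(n)-g(n)\le C\ln n$, and
$g(n)/n\to F_{kk}$. By (\ref{super}), $g$ is superadditive, so $g(n)\le nF_{kk}$.
This gives both claims, the first by taking $n=1$.

(b) Choose $m$ with $v_j(m)/m<F_{kj}+\epsilon/2$ and $g(m)/m>F_{kk}-\epsilon/2$.
Group the cycles into blocks of $m$, leaving fewer than $m$ over. By (\ref{sub}),
$\ln V_j(0,\tau_n)$ is at most the sum of its block values. By (\ref{super}),
$\ln G_k(\tau_n)$ is at least the sum of its block values. Apply Chernoff's
inequality to these sums of independent variables.

(c) By (\ref{sub}) and (\ref{low}), for large $T$,
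$|\ln Z_j(T)-\ln V_j(0,T)|\le C\ln T+C\#(0,x_0]$. The right side is $o(N_T)$
a.s., since $T<\tau_{N_T+1}$ and $\ln\tau_n=o(n)$ a.s. Its mean is $o(U_k(T))$ by
(\ref{wald}). Next, $V_j(0,T)$ lies between $V_j(0,\tau_{N_T})$ and
$V_j(0,\tau_{N_T+1})$, which gives the a.s.\ limit. By (b),
$\sup_{n\ge0}[\ln V_j(0,\tau_n)-n(F_{kj}+1)]$ is square integrable, and
$\EE_kN_T^2\le U_k(T)+2U_k(T)^2$. So $[\ln V_j(0,T)-F_{kj}N_T]/U_k(T)$ is bounded
in $L^2$ for large $T$ and tends to $0$ in probability. Hence it tends to $0$ in
mean.\epf

\medskip
Therefore $D_{kj}$ exists and
\[
D_{kj}=F_{kk}-F_{kj}\le F_{kk}=D_{k0}.
\]
Adding independent clutter cannot increase a KL divergence, so $D_{kj}$ is
nonincreasing in $\nu$. We define
\[
\nu_k=\sup\{\nu:D_{k0}>0\}.
\]
Lemma A(a) gives the lower bounds in (\ref{Db}) and in Theorem \ref{T1}(c).

\head{Step 2: Separating two hidden signals}

\stmt{Result 1:} $D_{10}\le CD_{12}$, and symmetrically. Hence Theorem
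\ref{T1}(a) holds.

\pf Let $\psi_k=p_k+\nu S_k$. Since
$e^{-\nu x}S_k(x)=1-\int_0^xe^{-\nu r}\psi_k(r)\,dr$, we can fix $L$ with
$\|\psi_1-\psi_2\|_L>0$.

Under $\PP_k$ and given $\cF_t$, the signal after $t$ is a delayed renewal
process, and the clutter after $t$ is an independent Poisson process. The delay
density $q_k$ is a mixture of the densities $p_k(r+\cdot)/S_k(r)$, so
$q_k\le\bar h$. Let $Q_k$ be its survivor function. The first observed point
$t+s$, and the first two observed points $(t+s,t+s+x)$, have the respective
conditional densities
\[
f_k(s)=e^{-\nu s}(q_k(s)+\nu Q_k(s)),\qquad
\nu f_k(s+x)+e^{-\nu(s+x)}q_k(s)\psi_k(x).
\]
Both are bounded by a constant. Let $\delta$ be the KL divergence of the class
$1$ conditional law of $Y\cap(t,t+2L]$ from the class $2$ one. KL divergence
dominates squared Hellinger distance, which for bounded densities dominates a
multiple of the squared $L^2$ distance. By data processing,
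\[
\|f_1-f_2\|_{2L}^2\le C\delta,\qquad\text{and then}\qquad
\int_0^L\!\!\int_0^L\bigl(q_1(s)\psi_1(x)-q_2(s)\psi_2(x)\bigr)^2dx\,ds\le C\delta.
\]
As $e^{-\nu s}Q_k(s)=1-\int_0^sf_k$, the first bound gives
$\|q_1-q_2\|_L^2\le C\delta$. The identity
$q_1(\psi_1-\psi_2)=(q_1\psi_1-q_2\psi_2)-(q_1-q_2)\psi_2$ now gives
$\|q_1\|_L^2\le C\delta$.

On $(t,t+L]$, the conditional likelihood ratio of class $1$ against class $0$ is
\[
\Lambda=1-\int_0^Lq_1+\frac1\nu\sum_{y\in Y\cap(t,t+L]}q_1(y-t)Z_1(y,t+L).
\]
Bound $Z_1(y,t+L)$ by $(1+a)^{\#(t,t+L]}$. Cauchy--Schwarz and the Mecke formula
give $\EE_0[(\Lambda-1)^2\mid\cF_t]\le C\|q_1\|_L^2\le C\delta$. The left side
dominates the corresponding KL divergence. Averaging under $\PP_1$ and using the
chain rule,
\[
K_{10}(t+L)-K_{10}(t)\le C\,[K_{12}(t+2L)-K_{12}(t)],
\]
with $C$ independent of $t$. Summing over $t=0,L,\dots,(n-1)L$ gives
$K_{10}(nL)\le2CK_{12}((n+1)L)$. Divide by $U_1(nL)\sim U_1((n+1)L)$ and let
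$n\to\infty$.\epf

\head{Step 3: The critical rate}

Fix a class $k$ and write $\PP,\EE,F$ for $\PP_k,\EE_k,F_{kk}$. Let $dY$ be the
counting measure of $Y$ and $d\xi=dY/\nu-dt$, so that $\xi$ is a
$\PP_0$-martingale. Define the predictable processes
\[
z(t)=\nu G(t),\qquad\lambda(t)=z(t)/Z(t-)\in[0,\sup h].
\]
By (\ref{rec}), $dZ=z\,d\xi$ and $z=p+p*z+p*(z\,d\xi)$. Solving this renewal
equation path by path gives
\begin{equation}\label{volt}
z(s)=u(s)+\int_{(0,s)}u(s-t)z(t)\,d\xi_t .
\end{equation}
By Girsanov's theorem \cite[Chapter VI]{Bre}, $Y$ has $(\PP,\cF_t)$-intensity
$\nu+\lambda$. Also
\begin{equation}\label{logZ}
\ln Z(t)=\int_0^t\ln\Bigl(1+\frac\lambda\nu\Bigr)\bigl(dY-(\nu+\lambda)ds\bigr)
+\int_0^t\Bigl[(\nu+\lambda)\ln\Bigl(1+\frac\lambda\nu\Bigr)-\lambda\Bigr]ds.
\end{equation}
The last integrand is at most $\lambda\ln(1+\nu^{-1}\sup h)$, and
$\EE\int_0^T\lambda=U(T)$. This proves the upper bound in (\ref{Db}).

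The next lemma is the second moment argument of \cite{HK} in continuous time.

\stmt{Lemma B:} (a) If $\nu>\|u\|^2$, then $Z$ is bounded in $L^2(\PP_0)$.
(b) If $\|u\|=\infty$, then $Z$ is not uniformly integrable (UI) under $\PP_0$.
(c) $\|u\|<\infty$ if and only if $\int_1^\infty(xS(x))^{-2}dx<\infty$.

\pf (a) By (\ref{volt}), $\EE_0z^2=u^2+\nu^{-1}u^2*\EE_0z^2$. Hence
$\EE_0Z(T)^2=1+\nu^{-1}\int_0^T\EE_0z^2\le(1-\|u\|^2/\nu)^{-1}$.

(b) Let $I=\|u\|_T^2\to\infty$ and $\Xi=\sum_{1\le n\le N_T}u(\tau_n)$. Then
$\EE\Xi=I$ and
\[
\EE\Xi^2\le\bar hI+2\int_0^Tu(s)^2\int_s^Tu(t-s)u(t)\,dt\,ds\le\bar hI+2I^2.
\]
By the Paley--Zygmund inequality, $\PP(\Xi>I/2)\ge1/9$ for large $T$. The
compensated clutter contributes mean $0$ and variance $\nu I$ to
$\int_0^Tu\,(dY-\nu\,dt)$. So this integral exceeds $I/4$ with
$\PP_0$-probability $o(1)$ and with $\PP$-probability at least $1/9-o(1)$.

(c) If $\|u\|<\infty$, Hardy's inequality gives
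$\int_0^\infty(U(x)/x)^2dx<\infty$. By (\ref{wald}),
$\int_1^\infty(\int_0^xS)^{-2}dx<\infty$. By Karamata's theorem this forces
$\rho<1$, and then $\int_0^xS\sim xS(x)/(1-\rho)$.

Conversely, let $\varphi\in L^2$ be the characteristic function of $p$. For small
$\omega>0$,
\[
\mathrm{Re}(1-\varphi(\omega))\ge(1-\cos1)\bigl(S(1/\omega)-S(2/\omega)\bigr)
\ge cS(1/\omega).
\]
Outside any neighbourhood of $0$ the left side is bounded away from $0$. For
$0<r<1$ we have $|1-r\varphi|\ge r\,\mathrm{Re}(1-\varphi)$. So Plancherel's
theorem gives $\|\sum_{n\ge1}r^np^{*n}\|^2\le C+C\int_1^\infty(xS(x))^{-2}dx$.
Let $r\uparrow1$.\epf

\medskip
The next two lemmas follow the plan of Junk and Lacoin \cite{JL1}, who build on
Carmona and Hu \cite{CH}. The first shows that a large likelihood ratio must have
large jumps. The second amplifies these jumps into exponential growth.

\stmt{Lemma C:} If $\nu<\|u\|^2$ and $Z$ is not UI under $\PP_0$, then
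$\PP(\sup_nG(\tau_n)=\infty)>0$.

\pf Let $I_t=\int_0^t\lambda^2$ and $\Omega^*=\{I_\infty=\infty\}$. In
(\ref{logZ}), both the drift and the predictable variation of the martingale lie
between $cI_t$ and $CI_t$. By martingale convergence and the martingale strong
law, $\PP$-a.s.\ $Z(t)\to\infty$ on $\Omega^*$ and $Z$ is bounded off $\Omega^*$.
Since $\EE_0[Z(t);Z(t)>x]=\PP(Z(t)>x)$ and $Z$ is not UI, we have
$\PP(\Omega^*)>0$.

Choose finite $L,\epsilon,\eta>0$ with
$\|u\|_L^2-2\bar hL\epsilon=(1+\eta)(\nu+\epsilon)$, and let
$J_t=\int_0^t\ind\{\lambda>\epsilon\}$. We claim that for all bounded
$\cF_t$-stopping times $\sigma$,
\begin{equation}\label{IJ}
\EE I_\sigma\le C(1+\EE J_\sigma).
\end{equation}
Let $m_t(s)=\EE[\lambda(s)\mid\cF_t]\in[0,\bar h]$. For $t<s$, Bayes' rule and
(\ref{volt}) give
\[
m_t(s)=\frac1{Z(t)}\Bigl(u(s)+\int_{(0,t]}u(s-r)z(r)\,d\xi_r\Bigr).
\]
So $t\mapsto m_t(s)$ is a bounded $\PP$-martingale of finite variation. It jumps
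only at points $t<s$ of $Y$, by
$\lambda(t)[u(s-t)-m_{t-}(s)]/(\nu+\lambda(t))$. The $L^2$ isometry between the
times $\sigma\wedge(s-L)^+$ and $\sigma\wedge s$ gives
\[
\EE\int_{\sigma\wedge(s-L)^+}^{\sigma\wedge s}
\frac{\lambda(t)^2}{\nu+\lambda(t)}\bigl(u(s-t)-m_t(s)\bigr)^2dt
\le\EE\bigl[\lambda(s)^2\ind\{s\le\sigma\}+\bar h^2\ind\{\sigma<s<\sigma+L\}\bigr].
\]
Integrating over $s>0$,
\begin{equation}\label{iso}
\EE\int_0^\sigma\frac{\lambda(t)^2}{\nu+\lambda(t)}\,
\|u-m_t(t+\cdot)\|_L^2\,dt\le\EE I_\sigma+L\bar h^2 .
\end{equation}
Now $u\le\bar h$ and
$\int_0^Lm_t(t+x)\,dx\le L\epsilon+\bar h\,\EE[J_{t+L}-J_t\mid\cF_t]$. Therefore
\[
\|u-m_t(t+\cdot)\|_L^2\ge(1+\eta)(\nu+\epsilon)-2\bar h^2\,\EE[J_{t+L}-J_t\mid\cF_t],
\]
and the integrand in (\ref{iso}) is at least
$(1+\eta)\lambda(t)^2\ind\{\lambda(t)\le\epsilon\}-C\,\EE[J_{t+L}-J_t\mid\cF_t]$.
Since $\int_0^\sigma(J_{t+L}-J_t)\,dt\le L(J_\sigma+L)$, we obtain
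$(1+\eta)\EE I_\sigma\le\EE I_\sigma+C(1+\EE J_\sigma)$. This proves (\ref{IJ}).

Let $\sigma_i=\inf\{t:J_t\ge i\}$. Taking $\sigma=\sigma_i\wedge T$ and
$T\to\infty$ shows that $I_{\sigma_i}<\infty$ a.s. As $I_t\ge\epsilon^2J_t$, it
follows that $\Omega^*=\{J_\infty=\infty\}$ a.s. Let
\[
H_i(t)=\ind\{\sigma_i<t\le\sigma_{i+1},\ \lambda(t)>\epsilon\},\qquad
\Xi_i=\sum_{n\ge1}H_i(\tau_n).
\]
The process $H_i$ is predictable and $\int H_i\,dt\le1$, with equality on
$\Omega^*$. The clutter has intensity $\nu$ in the larger filtration that reveals
the labels. Subtracting it from $Y$ gives
$\EE\Xi_i=\EE\int H_i\lambda\,dt\ge\epsilon\,\PP(\Omega^*)$. Also
$\EE\Xi_i^2\le\EE(\int H_i\,dY)^2\le C$, because the compensator of
$\int H_i\,dY$ is at most $\nu+\bar h$. So $\PP(\Xi_i\ge1)\ge c$ uniformly in
$i$. Hence, with probability at least $c$, $\Xi_i\ge1$ for infinitely many $i$.
On that event $\Omega^*$ occurs, so $Z(t)\to\infty$ and
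$G(\tau_n)=\lambda(\tau_n)Z(\tau_n-)/\nu$ is unbounded.\epf

\stmt{Lemma D:} If $\PP(\sup_nG(\tau_n)=\infty)>0$, then $F>0$.

\pf Fix $w>0$ smaller than this probability. Given $x>1$, choose $m$ with
$\PP(\max_{n\le m}G(\tau_n)>x)\ge w$. Restart at the first $n$ with
$G(\tau_n)>x$ and use (\ref{super}) to get
$\PP(\max_{n\le im}G(\tau_n)>x^i)\ge w^i$ for all $i\ge1$.

Take $\lceil w^{-i}\rceil$ consecutive blocks of $im$ cycles, so
$n_i=im\lceil w^{-i}\rceil$ cycles in all. With probability at least $1-e^{-1}$,
the shifted event occurs in some block, and then $V(0,\tau_{n_i})>x^i$. Since
$V\ge1$, we get $\EE\ln V(0,\tau_{n_i})\ge\frac i2\ln x$. If $F=0$, Lemma A(a)
bounds this by $C\ln n_i$, with $C$ independent of $x$. Dividing by $i\to\infty$
gives $\ln x\le2C\ln(1/w)$, which is false for large $x$.\epf

\stmt{Result 2:} Theorem \ref{T1}(b) and (c) hold.

\pf If $\nu>\|u\|^2$, then $K_{k0}(T)\le\ln\EE_0Z(T)^2$ is bounded, so $F=0$.
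Thus $\nu_k\le\|u\|^2$. If $\|u\|=\infty$, then Lemmas B(b), C and D give $F>0$
for every $\nu$. Lemma B(c) completes (c).

Let $\nu>\nu_k$ and pick $\nu'\in(\nu_k,\nu]$ with $\nu'\ne\|u\|^2$. At rate
$\nu'$, $Z$ is UI, by Lemma B(a) or by Lemmas C and D. Equivalently,
$\PP\ll\PP_0$ on $\cF_\infty$. Adding independent clutter preserves this. So at
rate $\nu$, $Z$ converges a.s.\ and in $L^1(\PP_0)$, and
$\PP_0(Z(\infty)>0)>0$.

Under $\PP_0$, the events $\{Z(y,\infty)>0\}$, indexed by the successive points
$y$ of $Y$, form a stationary ergodic sequence. So a.s.\ one of them occurs with
$y\ge x_0$. Then $Z(\infty)\ge G(y)Z(y,\infty)>0$.\epf

\head{Step 4: Records in which the signal falls silent}

From now on $\nu\notin\{\nu_1,\nu_2\}$. We first show that records with many
signal events are rarely misclassified.

\stmt{Lemma E:} If class $k$ is visible and $j\ne k$, then for all $n$ and $T$,
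\[
\EE_k\bigl[\min\{1,Z_j(T)/Z_k(T)\};\,N_T\ge n\bigr]\le Ce^{-cn}.
\]

\pf Let $D=D_{kj}>0$ and $A=\{\sup_{t\le T}Z_k(t)/Z_j(t)\ge e^{nD/2}\}$. The
ratio $Z_k/Z_j$ is a $\PP_j$-martingale of mean one. So Doob's inequality gives
$\EE_k[Z_j(T)/Z_k(T);A]=\PP_j(A)\le e^{-nD/2}$. On $A^c\cap\{N_T\ge n\}$,
\[
G_k(\tau_n)/V_j(0,\tau_n)\le Z_k(\tau_n)/Z_j(\tau_n)<e^{nD/2}.
\]
By Lemma A(b) with $\epsilon=D/4$, this has probability at most $Ce^{-cn}$.\epf

\medskip
Put $n_T=\lceil\Gamma\ln T\rceil$. We fix $\Gamma$ so large that, for every
visible $k$ and every $j\ne k$, we have $\Gamma>b/D_{kj}$ and
\begin{equation}\label{many}
\EE_k\bigl[\min\{1,Z_j(T)/Z_k(T)\};\,N_T\ge n_T\bigr]=O(T^{-4b}).
\end{equation}
Let $\PP_k^n,\EE_k^n$ refer to the model in which only the first $n$ signal
events are added to the clutter. By the Mecke formula, its $\PP_0$-density on
$\cF_\infty$ is
\[
W_{k,n}=\sum_{\substack{y_1<\dots<y_n\\ y_i\in Y}}\ \prod_{i=1}^n
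\frac{p_k(y_i-y_{i-1})}\nu\quad(y_0=0),\qquad\text{and}\qquad
\sum_{n\ge0}W_{k,n}=\sum_yG_k(y).
\]

\stmt{Lemma F:} Let $e_n=\EE_k[S_k(T-\tau_n)-S_k(T);\,\tau_n\le T]$. Then
$\sum_{n<n_T}e_n=o(S_k(T))$ and $\sum_{n<n_T}\PP_k(\tau_n>T/2)\to0$. Uniformly
over $\cF_T$-measurable $f$ with $0\le f\le1$,
\begin{equation}\label{gap}
\frac{\EE_k[f;\,N_T<n_T]}{S_k(T)}=\sum_{n<n_T}\EE_k^n[f;\,\tau_n\le T/2]+o(1).
\end{equation}

\pf If $n$ IETs add up to $x$, one of them is at least $x/n$. By (\ref{reg}), this
gives $\PP_k(\tau_n>T/2)\le Cn^{b+1}T^{-\kappa}$ and
\begin{equation}\label{conv}
p^{*n}(x)\le n\sup_{y\ge x/n}p(y)\le Cn^{b+2}\frac{S(x)}{1+x}.
\end{equation}
For $x\le T/2$ we have $S(T-x)-S(T)\le CxS(T)/T$. For $x>T/2$ we have
$S(x)/(1+x)\le CS(T)/T$. So $e_0=0$ and, for $n\ge1$,
\[
e_n=\int_0^Tp^{*n}(x)\bigl(S(T-x)-S(T)\bigr)dx
\le Cn^{b+2}\frac{S(T)}T\int_0^TS\le Cn^{b+2}S(T)T^{-\kappa}.
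\]
Since $n_T=O(\ln T)$, the first two claims follow. They give (\ref{gap}), because
$\EE_k[f;N_T=n]=\EE_k^n[f\,S(T-\tau_n);\,\tau_n\le T]$.\epf

\medskip
Now let
\[
R_k(T)=Z_k(T)/\tS_k(T).
\]
The next lemma says that, on pure clutter, the likelihood of a visible class has
the same order as on an empty clean record. For pinning models, related
finiteness and tightness results are in \cite{Mou,AZ}.

\stmt{Lemma G:} Under $\PP_0$, for each class:
(a) $\inf_tR(t)>0$ a.s.;
(b) $\PP_0(R(T)>x)\le Cx^{-1/2}$ for all $T\ge0$ and $x>0$;
(c) $R(T)\to W\in(0,\infty)$ in probability.

\pf For an invisible class, use Theorem \ref{T1}(b), the bound $Z(t)\ge S(t)$ and
Markov's inequality. Let class $k$ be visible. Then $R(T)\ge M(T)\ge1$, which
gives (a).

Markov's inequality gives $\PP_0(R(T)>x)\le1/(xS(T))$. This proves (b) when $T$
is bounded or $x\ge S(T)^{-2}$. For large $T$ and $1\le x<S(T)^{-2}$, write
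\[
x\,\PP_0(R(T)>x)\le\EE_0\min\{R(T),x\}=S(T)^{-1}\,\EE_k\min\{1,x/R(T)\}.
\]
Since $\min\{1,x/R\}\le x\min\{1,1/Z\}$, (\ref{many}) with $j=0$ shows that
$\{N_T\ge n_T\}$ contributes $O(T^{-b})$. Under $\PP_k^n$ we have
$R(T)\ge G(\tau_n)$ on $\{\tau_n\le T\}$. So by (\ref{gap}) and Lemma A(b), the
rest is at most
\[
\sum_{n\ge0}\bigl(\min\{1,xe^{-nF_{kk}/2}\}+Ce^{-cn}\bigr)+o(1)\le C(1+\ln x).
\]
This proves (b). As $M(T)\uparrow W$, it also shows that $1\le W<\infty$.

It remains to show that $R(T)-M(T)\to0$ in probability. This difference is a sum
of nonnegative terms, one for each subset of $Y\cap(0,T]$. The subsets with fewer
than $n_T$ points contribute the mean $\sum_{n<n_T}e_n/S(T)\to0$. The others
contribute at most $Z^*/S(T)$, where $Z^*$ is the $\PP_0$-density of
$\PP_k(\,\cdot\cap\{N_T\ge n_T\})$. By (\ref{many}),
\[
\EE_0[Z^*;\,Z(T)\le1]=\PP_k(Z(T)\le1,\ N_T\ge n_T)=o(S(T)),
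\]
and by (b), $\PP_0(Z(T)>1)\to0$. This proves (c).\epf

\medskip
We next find the effect of $n$ signal events on the whole record, uniformly in $T$.

\stmt{Lemma H:} Let class $k$ be visible, $j\ne k$ and $\Delta=\ln[R_k(T)/R_j(T)]$.
\begin{enumerate}
\item[(a)] $\EE_k^n[\min\{1,e^{-\Delta/2}\};\,\tau_n\le T/2]\le Ce^{-cn}$ for all
$n$ and $T$.
\item[(b)] If $n,T\to\infty$ with $n<n_T$, then $\Delta/n\to D_{kj}$ in
$\PP_k^n$-probability.
\end{enumerate}

\pf Let $i\in\{1,2\}$ and suppose $s=\tau_n\le T/2$. For $y\le s<y'$, (\ref{reg})
gives
\[
p_i(y'-y)\le Cp_i(y'-s+x_0),\qquad S_i(T-y)\le CS_i(T-s+x_0).
\]
Split each term of $Z_i(T)$ at its last point $y\le s$. This gives
$Z_i(T)\le CM_i(s)Z'\le CV_i(0,s)Z'$, where
\[
Z'=S_i(T-s+x_0)+\frac1\nu\sum_{y'\in Y\cap(s,T]}p_i(y'-s+x_0)Z_i(y',T).
\]
Under $\PP_k^n$ there is only clutter after $s$. So given the first $n$ cycles,
$Z'$ has the $\PP_0$-law of $Z_i(T-s+x_0)$ conditioned on $\#(0,x_0]=0$. That
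event has probability $e^{-\nu x_0}$, and $\tS_i(T-s+x_0)\le C\tS_i(T)$. Hence by
Lemma G(b),
\[
\PP_k^n\bigl(R_i(T)>xV_i(0,\tau_n),\ \tau_n\le T/2\bigr)\le Cx^{-1/2}.
\]
Take $x=e^{\epsilon n}$ and use Lemma A(b) to get
\begin{equation}\label{up}
\PP_k^n\bigl(R_i(T)>e^{n(F_{ki}+2\epsilon)},\ \tau_n\le T/2\bigr)\le Ce^{-cn}.
\end{equation}
This is trivially true for $i=0$ as well. Combine it, for $i=j$, with
$R_k(T)\ge G_k(\tau_n)$ and Lemma A(b):
\[
\PP_k^n\bigl(\Delta<n(D_{kj}-3\epsilon),\ \tau_n\le T/2\bigr)\le Ce^{-cn}.
\]
This proves (a). Since $\PP_k(\tau_n>T/2)\to0$ for $n<n_T$, it also proves the
lower bound in (b).

For the upper bound, by (\ref{up}) with $i=k$ it suffices to show that
$R_j(T)\ge e^{n(F_{kj}-\epsilon)}$ with probability tending to one. We may assume
$j\ne0$. Let $y$ be the first point of $Y$ after $\tau_n+2x_0$. With probability
tending to one $y\le T$, and then (\ref{super})--(\ref{low}) give
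\[
R_j(T)\ge G_j(y)\frac{Z_j(y,T)}{\tS_j(T-y)}
\ge cy^{-2b}(1+a)^{-\#(0,x_0]}\,V_j(0,\tau_n)\,
\inf_{t\ge0}\frac{Z_j(y,y+t)}{\tS_j(t)}.
\]
The infimum is positive and has a fixed law, by Lemma G(a). The count has bounded
mean, and $\EE_k^n\ln y=O(\ln n)$ by (\ref{logtau}). Finally
$n^{-1}\ln V_j(0,\tau_n)\to F_{kj}$ by Lemma A.\epf

\head{Step 5: The error probability and the bound}

\stmt{Result 3:} Theorem \ref{T2}(a) holds.

\pf Since $\tS_2\le1$, class $1$ is visible. Let
$\ell=\ln[\tS_2(T)/S_1(T)]\to\infty$ and $\Delta=\ln[R_1(T)/R_2(T)]$. Then
$Z_2(T)/Z_1(T)=e^{\ell-\Delta}$ and
$P_e(T)=\EE_1\min\{\pi_1,\pi_2e^{\ell-\Delta}\}$. By (\ref{many}) and (\ref{gap}),
\[
\frac{P_e(T)}{S_1(T)}=\sum_{n\ge0}d_n+o(1)
=\ell\int_0^\infty d_{\lfloor t\ell\rfloor}\,dt+o(1),
\]
where
\[
d_n=\ind\{n<n_T\}\,\EE_1^n\bigl[\min\{\pi_1,\pi_2e^{\ell-\Delta}\};\,\tau_n\le T/2\bigr].
\]
We have $\ell\le b\ln T+C$, so $n_T>\ell/D_{12}$ for large $T$. By Lemma H(b),
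$d_{\lfloor t\ell\rfloor}$ tends to $\pi_1$ for $0<t<1/D_{12}$ and to $0$ for
$t>1/D_{12}$. By Lemma H(a), $d_n\le\min\{1,Ce^{\ell/2-cn}\}$. So for $\ell\ge1$
we have $d_{\lfloor t\ell\rfloor}\le Ce^{-ct}$. By dominated convergence, the
integral tends to $\pi_1/D_{12}$.\epf

\stmt{Result 4:} Theorem \ref{T2}(b) and (c) hold.

\pf Let $\phi$ be continuous on $(0,\infty)$ with
$0\le\phi(x)\le\min\{1,\sqrt x\}$. Let $\gamma_T\to\gamma\in(0,\infty)$ and
$j\ne k$, and put $f=\phi(\gamma_TR_j(T)/R_k(T))$. We claim that
\begin{equation}\label{lim}
\EE_0[R_k(T)f]\to\EE_0[W_k\,\phi(\gamma W_j/W_k)]<\infty .
\end{equation}
By Lemma G(c), $f\to\phi(\gamma W_j/W_k)$ in $\PP_0$-probability. If class $k$ is
invisible, then $R_k(T)\to W_k$ in $L^1(\PP_0)$, and (\ref{lim}) follows.

If class $k$ is visible, the left side of (\ref{lim}) is $\EE_kf/S_k(T)$. Since
$R_j/R_k\le CT^bZ_j/Z_k$, Cauchy--Schwarz and (\ref{many}) show that
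$\{N_T\ge n_T\}$ contributes $O(T^{b}\,T^{b/2}\,T^{-2b})=o(1)$. By (\ref{gap}),
the rest is
\[
\sum_{n<n_T}\EE_k^n[f;\,\tau_n\le T/2]+o(1).
\]
By Lemma H(a), the $n$-th term is at most $Ce^{-cn}$. Since $\PP_k^n$ has density
$W_{k,n}$, it tends to $\EE_0[W_{k,n}\,\phi(\gamma W_j/W_k)]$. Summing over $n$ by
dominated convergence proves (\ref{lim}).

For (b), take $k=1$, $j=2$, $\gamma_T=\tS_2(T)/\tS_1(T)$ and
$\phi(x)=\min\{\pi_1,\pi_2x\}$. The left side of (\ref{lim}) is then
$P_e(T)/\tS_1(T)$.

For (c), take $\gamma_T=1$ and $\phi(x)=\sqrt x/(1+x)$. Then
\[
\sqrt{R_1R_2}=R_1\,\phi(R_2/R_1)+R_2\,\phi(R_1/R_2),
\]
and (\ref{lim}) applies to both terms. The limits are positive because
$W_1,W_2>0$.\epf

\medskip
Lemmas E, G and H allow class $0$, with $R_0=W_0=1$, so Results 3 and 4 also hold
with class $0$ in place of class $2$. Together with Lemma G(c), they prove
Theorem \ref{T2}.

\end{document}
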